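\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{Lower and Upper Bounds for Hop-Limited Shortest Paths\\ in Hybrid Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hybrid network model, $n$ nodes exchange arbitrarily large messages along the edges of a graph, and every node can also exchange $O(\log n)$ short messages per round with nodes of its choice. The paper that introduced the model (Augustine et al., SODA 2020) states a bound of $\tO(\sqrt{kh})$ rounds for computing the \emph{$h$-limited distances} from $k$ sources, that is, the least weights of paths with at most $h$ edges. We ask how far this bound can be improved.

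We prove that $\tOm(\min\{h,\sqrt{kh},k+\sqrt n\})$ rounds are necessary for all $k\le n$ and $16\le h\le n/2$. This holds even if the topology is known, all weights are $1$ or $2$, and each source has only one target. For $k\le h$ and $kh\le n$, this excludes any polynomial improvement. For larger $kh$ we give exact algorithms that take $\tO(k+\sqrt n+(kn)^{2/5})$ rounds in general and $\tO(k+\sqrt n)$ rounds with one target per source. Hence, for the worst $h$, a single hop-limited distance costs $\tT(\sqrt n)$ rounds, as much as all $n^2$ ordinary distances. For $k\ge n^{2/3}$, $16\le h\le n/2$ and $0\le\eps\le1/4$, we show that $(1+\eps)$-approximation under an exact hop limit takes $\tT(\min\{h,k,\sqrt{k/\eps}\})$ rounds.

The original $\tO(\sqrt{kh})$ algorithm can return weights of paths with more than $h$ edges, so none of our results relies on it. We prove the bound $\tO((kh^2)^{1/3})$ in its place. This leaves a gap when $k\ll h$ and $kh\ll n$.
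\end{abstract}

\section{Introduction}

A route through a communication network often has to meet two requirements. Its total cost should be small, and it should not pass through too many nodes, since each of them adds delay. Cheapest paths under a limit on the number of hops are therefore a classical subject in quality-of-service routing \cite{GO02}. Their weights are also what the Bellman--Ford algorithm holds after $h$ iterations, and they serve as edge weights in the skeleton graphs of many distributed shortest path algorithms.

Augustine, Hinnenthal, Kuhn, Scheideler and Schneider \cite{AHKSS} studied shortest paths in networks that combine fast local links with a slow global network. Among their results is a bound of $\tO(\sqrt{kh})$ rounds for $h$-limited distances from $k$ sources.\footnote{The notations $\tO$, $\tOm$ and $\tT$ suppress powers of $\log n$. Logarithms have base $2$, and $n$ is sufficiently large.} Their bounds for exact all-pairs and approximate single-source distances have since been replaced by ones that are optimal up to polylogarithmic factors \cite{KS20,CHLS}. We are not aware of any later work on the hop-limited problem in this model.

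We show that a hop limit makes distances provably expensive, even for one pair of nodes, and we determine the cost for a wide range of parameters. Section~\ref{sec:model} recalls the model, Section~\ref{sec:contrib} describes the results, and Section~\ref{sec:related} discusses earlier work.

\subsection{Hybrid Communication Model}\label{sec:model}

We use the model of \cite{AHKSS}. The local network is a connected undirected graph $G=(V,E,w)$ with identifiers $1,\dots,n$ and weights in $\{1,\dots,W\}$, where $W$ is polynomial in $n$. Initially, a node knows its incident edges, their weights and the numerical parameters of the problem. Time proceeds in synchronous rounds, local computation is free, and a message has $O(\log n)$ bits. In one round, an edge of $G$ carries up to $\lambda\ge1$ messages. In addition, each node can send and receive up to $\gamma\ge1$ \emph{global} messages, which may be addressed to any node. An adversary discards any excess. Unless stated otherwise, we work in the \emph{standard model}, where $\lambda=\infty$ and $\gamma=\Theta(\log n)$.

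Our algorithms succeed with high probability (w.h.p.), meaning with probability $1-n^{-c}$ for any desired constant $c$. Our lower bounds apply to algorithms that succeed with probability $2/3$, have shared randomness, and know everything about the instance except the weights.

\subsection{Contributions}\label{sec:contrib}

In the \emph{$(h,k)$-SSP} problem, every node has to learn its $h$-limited distance from each of $k$ sources. In the easier \emph{$(h,k)$-pairs} problem, each source has a single target. Flooding the local network solves both in $h$ rounds. Table~\ref{tab} shows how much the global network can save.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllcc@{}}
\toprule
Problem & Approx. & Range & Lower bound & Upper bound\\
\midrule
pairs & exact & $kh\ge n$ & $\min\{h,k+\sqrt n\}$ & same\\
SSP & exact & $kh\ge n$, $k\notin(n^{1/4},n^{2/3})$ & $\min\{h,k+\sqrt n\}$ & same\\
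SSP & $1+\eps$ & $k\ge n^{2/3}$, $0\le\eps\le1/4$ & $\min\{h,k,\sqrt{k/\eps}\}$ & same\\
both & exact & $k\ge h$ & $h$ & same\\
both & exact & $kh\le n$, local capacity $\lambda\le k$ & $kh/\lambda$ & same\\
\midrule
SSP & exact & $kh\ge n$, $k\in(n^{1/4},n^{2/3})$ & $\min\{h,k+\sqrt n\}$ & $\min\{h,(kn)^{2/5}\}$\\
both & exact & $kh\le n$, $k\le h$ & $\sqrt{kh}$ & $(kh^2)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Round complexities proved here, up to polylogarithmic factors, for $16\le h\le n/2$.}\label{tab}
\end{table}

\paragraph{Lower Bounds.}
Our main result is the bound $\tOm(\min\{h,\sqrt{kh},k+\sqrt n\})$ of Theorem~\ref{thm:lb}. The strongest earlier bound we know of is $\tOm(\min\{h,\sqrt k\})$, which the argument of \cite{KS20} gives for $(h,k)$-SSP. For one source and $h=\lfloor n/2\rfloor$, that bound is trivial and ours is $\tOm(\sqrt n)$. Ordinary single-source distances take only $\tO(n^{1/3})$ rounds \cite{CLP}, so the hop limit causes a polynomial slowdown. For $n$ sources and the same $h$, the lower bound rises from $\tOm(\sqrt n)$ to $\tOm(n)$, and the global network saves at most a polylogarithmic factor. Theorem~\ref{thm:lbapx} treats approximations.

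\paragraph{Upper Bounds.}
Theorems~\ref{thm:exact} and~\ref{thm:apx} give algorithms whose running times do not depend on $h$. They show that $\sqrt{kh}$ can be beaten once $kh$ exceeds $n$. For example, for $k=n^{1/4}$ and $h=n/2$ the complexity is $\tT(\sqrt n)$, whereas $\sqrt{kh}=\Theta(n^{5/8})$.

\paragraph{The Bound $\tO(\sqrt{kh})$.}
For $k\le h$ and $kh\le n$, our lower bound equals the upper bound stated in \cite[Section~5.1]{AHKSS}. We nevertheless do not claim tightness in this range. That algorithm forwards labels along shortest-path trees of neighborhoods, and paths in these trees may have too many hops. Take $h=k=1$ and a triangle with $w(s,a)=w(a,v)=1$ and $w(s,v)=3$. The tree of $s$ is the path $s,a,v$, so $v$ obtains the value $2$, although its $1$-limited distance is $3$. Such extra hops are harmless for ordinary distances. In Theorem~\ref{thm:small} we adapt the technique so that it respects the limit, at a cost of $\tO((kh^2)^{1/3})$ rounds. The gaps in the last two rows of Table~\ref{tab} remain open.

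\paragraph{Congestion of Local Edges.}
Theorem~\ref{thm:lb} also covers finite $\lambda$. Let $kh\le n$ and $\gamma=\Theta(\log n)$. Then Bellman--Ford is optimal up to polylogarithmic factors for all $\lambda\le k$, and a running time of $\tO(\sqrt{kh})$ requires $\lambda=\tOm(\sqrt{kh})$.

\subsection{Related Work}\label{sec:related}

For ordinary distances, Augustine et al.\ \cite{AHKSS} proved an $\tOm(\sqrt n)$ lower bound for all pairs by limiting the information that can reach the end of a path. Theorem~\ref{thm:lbapx} uses this bottleneck as well. Kuhn and Schneider \cite{KS20} matched their bound and extended it to $\tOm(\sqrt k)$ for $k$ sources. They also proved an $\tOm(n^{1/3})$ bound for the diameter by a two-party simulation across long paths, in the spirit of Das Sarma et al.\ \cite{DHK}. Our Lemma~\ref{lem:sim} is this simulation, and our Lemma~\ref{lem:route} is a version of their token routing.

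Censor-Hillel, Leitersdorf and Polosukhin \cite{CLP} observed that a node with a large neighborhood can collect correspondingly more information. Lemmas~\ref{lem:spread} and~\ref{lem:links} are variants of their tiered oracles, and our approximation algorithm follows their tier-by-tier computation. Chang, Hecht, Leitersdorf and Schneider \cite{CHLS} gave a $(1+\eps)$-approximation of single-source distances in polylogarithmic time for constant $\eps$.

In the sequential setting, Kociumaka and Polak \cite{KP} showed that Bellman--Ford is optimal for hop-limited paths under fine-grained hypotheses. They encode an index in the number of hops and play the hop limit against the weight to make two indices agree. Our reduction rests on the same mechanism. We realize it with weights $1$ and $2$, and we arrange many copies so that they overload the global network.

In the $\mathsf{CONGEST}$ model, Lenzen and Patt-Shamir \cite{LP} pointed out that exact weighted $h$-hop detection of $k$ sources can require $\Omega(kh)$ rounds. Nanongkai \cite{Nan} solves a relaxed problem, in which an estimate may be as small as the ordinary distance. Our lower bounds do not apply to that relaxation, nor to ordinary single-source distances.

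\section{Overview}

This section fixes the notation, explains the ideas and states the theorems. The proofs follow in Sections~\ref{sec:lb} and~\ref{sec:ub}.

\subsection{Preliminaries and Problem Definitions}

We write $|P|$ for the number of edges of a path $P$ and $w(P)$ for its weight. The \emph{$h$-limited distance} $d_h(u,v)$ is the least weight of a $u$-$v$-path with $|P|\le h$, or $\infty$ if there is none. Allowing walks does not change this value. The set of nodes within $r$ hops of $v$ is $B(v,r)$. Since $G$ is connected, $|B(v,r)|>r$ for $r<n$. Throughout, $1\le k\le n$ and $1\le h<n$.

\paragraph{$(h,k)$-SSP.} Given a set $S$ of at most $k$ sources, every node $v$ must output $d_h(s,v)$ for all $s\in S$. A $(1+\eps)$-approximation must output a value between $d_h(s,v)$ and $(1+\eps)d_h(s,v)$. For $\eps=0$ we read $1/\eps$ as $\infty$.

\paragraph{$(h,k)$-Pairs.} Given at most $k$ pairs $(s_r,t_r)$, each known to its two nodes, every $t_r$ must output $d_h(s_r,t_r)$.

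\subsection{Lower Bounds for Exact Distances}

Suppose that Alice and Bob hold two halves of a graph, joined by about $n/\ell$ disjoint paths of length $\ell$. Within $\ell/2$ rounds, the halves interact only through the global network, which carries $\tO(n\ell)$ bits in that time. For ordinary distances, one number describes how cheaply a source reaches one of these paths. Under a hop limit, there is one such number for every hop count.

We make all these numbers independent and relevant by means of a tree whose root-to-leaf paths trade hops against weight at a fixed rate. With one tree per source, we can embed set disjointness on about $kh\cdot n/\ell$ elements, and the two quantities balance at $\ell=\sqrt{kh}$. The trees need about $kh$ nodes, so this bound stops growing at $\sqrt n$. Placing the trees at the connecting paths instead yields the term $k$.

\begin{theorem}\label{thm:lb}
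Let $16\le h\le n/2$. With local capacity $\lambda$ and global capacity $\gamma$, solving $(h,k)$-pairs exactly on graphs with weights in $\{1,2\}$ takes
\[
\tOm\left(\min\Big\{h,\ \sqrt{\frac{kh}{\gamma}},\ \frac k\gamma+\sqrt{\frac n\gamma}\Big\}+\frac{\min\{kh,n\}}{\lambda+\gamma}\right)
\]
rounds. The same holds for $(h,k)$-SSP.
\end{theorem}

\subsection{Lower Bounds for Approximate Distances}

A $(1+\eps)$-approximation still distinguishes about $1/\eps$ leaves of such a tree. We attach one long path to the root. Consecutive nodes near its end then learn about different leaves, so a short piece of the path has to receive about $k/\eps$ bits.

\begin{theorem}\label{thm:lbapx}
Let $16\le h\le n/2$ and $0\le\eps\le1/4$. With global capacity $\gamma$ and any local capacity, a $(1+\eps)$-approximation of $(h,k)$-SSP on graphs with weights at most $n$ takes $\tOm(\min\{h,\,k/\gamma,\,\sqrt{k/(\eps\gamma)}\})$ rounds.
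\end{theorem}

\subsection{Upper Bounds}

We sample a skeleton \cite{UY} with about one node in $\tau$, and we label each skeleton edge with its $i$-limited distances for all $i\le\tau$. For $\tau\ge k+\sqrt n$, the skeleton node with the largest neighborhood can learn all labels, which solves the pairs problem. It may be unable to send out the $kn$ answers of $(h,k)$-SSP, however. We therefore share this task among just enough skeleton nodes with large neighborhoods. The part of the skeleton that they cannot learn has few nodes, and we broadcast it.

\begin{theorem}\label{thm:exact}
In the standard model, $(h,k)$-pairs can be solved exactly in $\tO(k+\sqrt n)$ rounds, and $(h,k)$-SSP in $\tO(k+\sqrt n+(kn)^{2/5})$ rounds, w.h.p.
\end{theorem}

For an approximation, $\tO(1/\eps)$ hop counts per pair of nodes suffice.

\begin{theorem}\label{thm:apx}
In the standard model, for $0<\eps\le1$, a $(1+\eps)$-approximation of $(h,k)$-SSP can be computed in $\tO(\sqrt{k/\eps}+(n/\eps)^{1/3})$ rounds, w.h.p.
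\end{theorem}

For small $h$, we apply the tree technique of \cite{AHKSS} to a graph that has one copy of each skeleton node per hop count.

\begin{theorem}\label{thm:small}
In the standard model, $(h,k)$-SSP can be solved exactly in $\tO((kh^2)^{1/3})$ rounds, w.h.p.
\end{theorem}

\subsection{Tight Bounds}

\begin{corollary}
Let $16\le h\le n/2$. The following hold in the standard model.
\begin{enumerate}
\item[(a)] For $kh\ge n$, exact $(h,k)$-pairs takes $\tT(\min\{h,k+\sqrt n\})$ rounds. So does exact $(h,k)$-SSP if, in addition, $k\le n^{1/4}$ or $k\ge n^{2/3}$.
\item[(b)] For $k\ge n^{2/3}$ and $0\le\eps\le1/4$, $(1+\eps)$-approximate $(h,k)$-SSP takes $\tT(\min\{h,k,\sqrt{k/\eps}\})$ rounds.
\item[(c)] For $k\ge h$, both exact problems take $\tT(h)$ rounds.
\end{enumerate}
If $kh\le n$ and the local capacity is reduced to $\lambda\le k$, both exact problems take $\tT(kh/\lambda)$ rounds.
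\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:lb} and~\ref{thm:lbapx}, since $\sqrt{kh}\ge\min\{h,k\}$, and in (a) also $\sqrt{kh}\ge\sqrt n$. For the upper bounds, take the fastest among flooding, Theorem~\ref{thm:exact} and Theorem~\ref{thm:apx}. If $k\le n^{1/4}$, then $(kn)^{2/5}\le\sqrt n$. If $k\ge n^{2/3}$, then $(kn)^{2/5}\le k$ and $(n/\eps)^{1/3}\le\sqrt{k/\eps}$. Finally, for $\lambda\le k$, each of the $h$ iterations of Bellman--Ford takes $O(k/\lambda)$ rounds.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first build the trees, and then use them for the exact and the approximate problem. We let the adversary discard excess messages by a fixed deterministic rule. The following fact is immediate by induction on $t$.

\begin{fact}\label{fact:local}
Fix the topology, the sources or pairs, and all random bits. The state of a node $v$ after $t$ rounds is determined by the weights of the edges incident to $B(v,t)$ and by the global messages that the nodes of $B(v,t)$ receive in these rounds.
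\end{fact}

\subsection{Trading Hops for Weight}

Fix an integer $\sigma\ge1$. A \emph{short segment} is a path of two edges of weight $2\sigma$. A \emph{long segment} is a path of three edges of weight $\sigma$. For a power of two $H$, we define the \emph{delay tree} with leaves $0,\dots,H-1$. For $H=1$ it is a single node, which is both root and leaf. For $H\ge2$ we join a new root to the roots of two delay trees with $H/2$ leaves. The first is attached by $H/2$ short segments in series and keeps its leaf numbers. The second is attached by $H/2$ long segments in series, and its leaf numbers are increased by $H/2$.

\begin{lemma}\label{lem:tree}
The delay tree has $1+\frac52H\log H$ nodes. The path from its root to leaf $i$ has $2(H-1)+i$ edges and weight $\sigma(4(H-1)-i)$.
\end{lemma}

\begin{proof}
The number of edges satisfies $E(1)=0$ and $E(H)=2E(H/2)+5H/2$. By induction, the path to leaf $i$ consists of $H-1$ segments, of which exactly $i$ are long.
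\end{proof}

Our graphs store their input in \emph{data edges}. A data edge has weight $\sigma$ if its bit is $1$, and weight $2\sigma$ if its bit is $0$. Let $w_0$ be the weight function obtained when all bits are $1$. We call an orientation of the graph \emph{graded} if there is a function $\varphi$ on the nodes with $\varphi(v)-\varphi(u)=\sigma+w_0(u,v)$ for every edge oriented from $u$ to $v$. The orientation serves only the analysis, and $d_h$ still refers to the undirected graph.

\begin{lemma}\label{lem:graded}
Given a graded orientation and nodes $s,t$, let $\beta=\varphi(t)-\varphi(s)-\sigma h$. If some directed $s$-$t$-path has exactly $h$ edges and all its data edges have bit $1$, then $d_h(s,t)=\beta$. Otherwise, $d_h(s,t)\ge\beta+\sigma$.
\end{lemma}

\begin{proof}
Define the slack of a step from $u$ to $v$ as $\sigma+w(u,v)-\varphi(v)+\varphi(u)$. It is at least $2\sigma$ for a step against the orientation, $\sigma$ for a forward step on a data edge with bit $0$, and $0$ otherwise. Summing along an $s$-$t$-path $P$ gives
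\[
w(P)=\beta+\sigma(h-|P|)+(\text{total slack of }P).
\]
For $|P|\le h$, each of the last two terms is either $0$ or at least $\sigma$. Both vanish exactly for the paths in the statement.
\end{proof}

\subsection{Exact Distances}

Let $\sigma=1$. We define two types of graphs with parameters $p,q,H,\ell\ge1$ and $a\ge0$ such that
\begin{equation}\label{eq:h}
h=a+\ell+5H-3 .
\end{equation}
Both contain $p$ pairs $(s_r,t_r)$ and $q$ disjoint \emph{connectors}. Connector $j$ is a path of $\ell$ edges of weight $1$ from $u_j$ to $v_j$. For every index $(r,j,i)$ with $1\le r\le p$, $1\le j\le q$ and $0\le i<H$, there is a left data edge with bit $x_{rji}$ and a right data edge with bit $y_{rji}$.

\begin{description}
\item[Type A.] Every pair $r$ has a left and a right delay tree. A path of $a$ edges of weight $1$ joins $s_r$ to the root of the left tree, and $t_r$ is the root of the right tree. The left data edge $(r,j,i)$ joins leaf $i$ of the left tree of $r$ to $u_j$. The right data edge $(r,j,i)$ joins $v_j$ to leaf $H-1-i$ of the right tree of $r$.
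\item[Type B.] Here $a=0$. Every connector $j$ has a left delay tree with root $u_j$ and a right delay tree with root $v_j$. The left data edge $(r,j,i)$ joins $s_r$ to leaf $i$ of the left tree of $j$. The right data edge $(r,j,i)$ joins leaf $H-1-i$ of the right tree of $j$ to $t_r$.
\end{description}
To reach exactly $n$ nodes, we attach pendant nodes to $s_1$ by edges of weight $1$. The topology does not depend on $x$ or $y$.

\begin{lemma}\label{lem:disj}
For either type there is a number $\beta$, independent of $x$ and $y$, with the following property. We have $\min_r d_h(s_r,t_r)\le\beta$ if and only if $x_{rji}=y_{rji}=1$ for some index $(r,j,i)$.
\end{lemma}

\begin{proof}
Orient the pendant edges towards $s_1$, and all other edges in the direction from the sources to the targets. By Lemma~\ref{lem:tree}, every root-to-leaf path $P$ of a delay tree has $|P|+w(P)=6(H-1)$. Hence the orientation is graded, with one value of $\varphi$ on all sources and one on all targets.

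A directed $s_r$-$t_r$-path is specified by a left data edge $(r,j,i)$ and a right data edge $(r,j,i')$ with the same $j$. Its number of edges is
\[
a+\big(2(H-1)+i\big)+1+\ell+1+\big(2(H-1)+H-1-i'\big)=h+i-i'.
\]
This equals $h$ exactly when $i=i'$. Now apply Lemma~\ref{lem:graded}.
\end{proof}

In set disjointness, Alice has $x\in\{0,1\}^N$, Bob has $y\in\{0,1\}^N$, and they must decide whether both have a $1$ in the same position. Any protocol with shared randomness and error at most $1/3$ communicates $\Omega(N)$ bits \cite{KS92,Raz}.

\begin{lemma}\label{lem:sim}
Suppose that an algorithm computes $d_h(s_r,t_r)$ at $t_r$, for all $r$, in $T$ rounds on a graph of either type. Then $T(n\gamma+q\lambda)\log n=\Omega(pqH)$. If $T<\ell/2$, then even $Tn\gamma\log n=\Omega(pqH)$.
\end{lemma}

\begin{proof}
We cut every connector in the middle. Alice owns the side of the sources, including the connector nodes fewer than $\ell/2$ steps from $u_j$. Bob owns the rest. In each round, both players announce all global messages that their nodes send, with sender and receiver. This costs $O(n\gamma\log n)$ bits. If they also exchange the local messages on the $q$ cut edges, which costs $O(q\lambda\log n)$ bits, then each can simulate their own nodes. In the end Bob knows all outputs, and by Lemma~\ref{lem:disj} he can decide set disjointness for $N=pqH$.

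Now let $T<\ell/2$. Every node is at least $\ell/2$ hops away from the endpoints of the other player's data edges. By Fact~\ref{fact:local}, each player can compute the states of their nodes, round by round, from their own input and the announced global messages. So the local messages need not be exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $n_0=n/(100\log n)$, let $H$ be the largest power of two with $H\le\min\{h/10,n_0\}$, and let
\[
\mu=\min\big\{\lfloor n_0/H\rfloor,\ \lfloor n/(2h)\rfloor\big\}\ge1 .
\]
Since $h\le n/2$, we have $H=\Omega(h/\log n)$, and therefore $\mu H=\Omega(n/\log n)$. A delay tree has at most $3H\log n$ nodes, so $2\mu$ of them have fewer than $n/10$ nodes. Also, $\mu h\le n/2$. Write $K=\min\{kh,n\}$, and let $T$ be the running time of the algorithm.

\emph{Type A.} For an integer $1\le\ell\le h/8$, choose $p=\min\{k,\mu\}$ and $q=\lfloor n/(8(\ell+1))\rfloor=\Theta(n/\ell)$. Equation~\eqref{eq:h} gives a value $a$ with $0<a\le h$. Before padding, the graph has at most $n/10+n/2+n/8<n$ nodes. Moreover, $pqH=\tOm(Kn/\ell)$.

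For $\ell=1$, the first part of Lemma~\ref{lem:sim} gives $T=\tOm(K/(\lambda+\gamma))$, which is the second summand of the theorem. Next take $\ell=\lfloor\min\{h/8,\sqrt{K/\gamma}\}\rfloor$, which we may assume to be at least $1$. Either $T\ge\ell/2$, or the second part of the lemma gives $T=\tOm(K/(\ell\gamma))$. Since $K/(\ell\gamma)\ge\ell$, in both cases
\begin{equation}\label{eq:A}
T=\tOm\big(\min\{h,\sqrt{kh/\gamma},\sqrt{n/\gamma}\}\big).
\end{equation}

\emph{Type B.} Choose $p=\min\{k,\lfloor n/10\rfloor\}$, $q=\mu$ and $\ell=h-5H+3\in[h/2,h]$. Before padding, the graph has at most $n/10+n/2+n/5<n$ nodes, and $pqH=\tOm(kn)$. The second part of Lemma~\ref{lem:sim} gives
\begin{equation}\label{eq:B}
T=\tOm\big(\min\{h,k/\gamma\}\big).
\end{equation}
The first summand of the theorem follows from \eqref{eq:A} if $k/\gamma\le\sqrt{n/\gamma}$, and from \eqref{eq:B} otherwise.
\end{proof}

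\subsection{Approximate Distances}

\begin{proof}[Proof of Theorem~\ref{thm:lbapx}]
Let $\sigma=h$, $p=\min\{k,\lfloor n/10\rfloor\}$ and $n_0=n/(100\log n)$. Let $H$ be any power of two with $H\le\min\{h/10,n_0,1/(4\eps)\}$. Take one delay tree with $H$ leaves. Join each source $s_r$, $1\le r\le p$, to each leaf $i$ by a data edge with bit $x_{ri}$. At the root $z_0$, attach a path $z_0,\dots,z_J$ with edges of weight $1$, where $J=h-2H+1$. This uses fewer than $n$ nodes, and we pad as before. All weights are at most $2h\le n$.

Orienting all edges towards $z_J$ gives a graded orientation. We call $t_i=z_{J-i}$, for $0\le i<H$, the \emph{targets}. The directed path from $s_r$ through leaf $i'$ to $t_i$ has $h+i'-i$ edges. For $i'=i$, its weight under $w_0$ is
\[
\beta_i=\sigma(4H-3-i)+J-i<4H\sigma .
\]
By Lemma~\ref{lem:graded}, $d_h(s_r,t_i)=\beta_i$ if $x_{ri}=1$, and $d_h(s_r,t_i)\ge\beta_i+\sigma$ otherwise. Since $\eps\beta_i<\sigma$, correct outputs at the targets determine all $pH$ bits of $x$.

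Suppose that the algorithm takes $T\le h-3H$ rounds. Fix its random bits so that it is correct for at least two thirds of all $x$. Every target is at least $h-3H+2$ hops from $z_0$. Thus at most $H+T$ nodes lie within $T$ hops of a target, and none of them is incident to a data edge. By Fact~\ref{fact:local}, the global messages that these nodes receive determine the outputs of the targets. These messages can be encoded in $O((H+T)T\gamma\log n)$ bits, and they must take at least $\frac23\,2^{pH}$ values. As $p=\Omega(k)$, we have shown that
\begin{equation}\label{eq:C}
T>h-3H\qquad\text{or}\qquad (H+T)\,T\,\gamma\log n=\Omega(kH).
\end{equation}
Hence $T=\tOm(\min\{h,k/\gamma,\sqrt{kH/\gamma}\})$. The largest admissible $H$ is $\tOm(\min\{h,1/\eps\})$. The theorem follows because $\sqrt{kh/\gamma}\ge\min\{h,k/\gamma\}$.
\end{proof}

\begin{remark}
In the standard model, let $\eps=0$, $h\to\infty$ and $h=o(k/\log^2n)$. We can then choose $H=o(h)$ with $H=\omega(h^2\log^2n/k)$. By \eqref{eq:C}, exact $(h,k)$-SSP needs $(1-o(1))h$ rounds, so flooding is optimal including the leading constant.
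\end{remark}

\section{Upper Bounds}\label{sec:ub}

All three algorithms use an integer parameter $\tau$ that is at most a constant times the claimed running time. If $\tau\ge h$, flooding is fast enough, so we assume $\tau<h<n$. Every node joins the \emph{skeleton} $M$ independently with probability $\min\{1,\xi\ln n/\tau\}$, for a large constant $\xi$. Chernoff bounds and a union bound give the following.

\begin{fact}\label{fact:sample}
Fix polynomially many sets $U\subseteq V$ with $|U|\ge\tau$, chosen independently of $M$. W.h.p., each of them satisfies $|U|/\tau\le|U\cap M|=O(|U|\log n/\tau)$. In particular, $n/\tau\le|M|=\tO(n/\tau)$.
\end{fact}

All statements in this section hold w.h.p.

\subsection{Communication Primitives}

Suppose that each node has at most $L$ global messages to send and at most $L$ to receive. Then $L$ rounds suffice. Every message picks one of these rounds uniformly at random, and the probability that a given node exceeds its capacity in a given round is at most $2/\gamma!=n^{-\omega(1)}$. We use this without further mention. A \emph{token} is a string of $O(\log n)$ bits.

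\begin{lemma}\label{lem:spread}
Let $1\le b\le n$. Suppose that there are $\tO(\tau b)$ tokens, each held by a node $u$ with $|B(u,2\tau)|\ge b$. In $\tO(\tau)$ rounds, every node $v$ with $|B(v,2\tau)|\ge b$ can learn all of them. In particular, $\tO(\tau^2)$ tokens can be broadcast to all nodes in $\tO(\tau)$ rounds.
\end{lemma}

\begin{proof}
The holder $u$ of a token moves it over local edges to a uniformly random node of $B(u,2\tau)$. A node gets each token with probability at most $1/b$, so it gets $\tO(\tau)$ tokens. We then perform $\lceil\log(\xi n\ln n/b)\rceil$ doubling steps. In each step, every copy of a token is replaced by two copies, which are sent to independent uniformly random nodes. There are never more than $\tO(\tau n)$ copies, so every node sends and receives $\tO(\tau)$ messages per step.

In the end, each token lies at $\xi n\ln n/b$ or more independent random positions. A fixed set of at least $b$ nodes misses all of them with probability at most $n^{-\xi}$. Flooding for $2\tau$ rounds completes the task. The last claim is the case $b=\tau$.
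\end{proof}

We give every skeleton node $\tau$ \emph{slots}, through which other nodes communicate on its behalf.

\begin{lemma}\label{lem:route}
(a) In $\tO(\tau)$ rounds, each slot can be assigned to a \emph{helper} within $4\tau$ hops of its skeleton node, so that every node is the helper of $O(\log n)$ slots.

(b) Let $n\le\tau^3$. If every skeleton node is the sender and the receiver of $\tO(\tau^2)$ messages between skeleton nodes, then these messages can be delivered in $\tO(\tau)$ rounds.
\end{lemma}

\begin{proof}
(a) Luby's algorithm \cite{Lub} finds a maximal independent set in $O(\log n)$ rounds. We run it on the graph that joins nodes at most $2\tau$ hops apart, which takes $O(\tau\log n)$ rounds, and call the chosen nodes centers. Every node joins the cluster of a nearest center. The cluster $C$ of a center $c$ satisfies $B(c,\tau)\subseteq C\subseteq B(c,2\tau)$. So $|C|\ge\tau$, and by Fact~\ref{fact:sample} its skeleton nodes have $O(|C|\log n)$ slots. We spread these evenly over $C$ in $O(\tau)$ local rounds.

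(b) Since $|M|=\tO(\tau^2)$, we can broadcast $M$ and number the $O(n\log n)$ slots consecutively. The \emph{relay} of slot $j$ is the node with identifier $1+(j\bmod n)$. Every helper sends its identifier to the relay of its slot. A sender now divides its messages evenly among its own slots and passes them to the helpers over local edges. Each message picks a uniformly random slot of its receiver. It travels over global edges to the relay of that slot, then to the helper, and finally over local edges to the receiver. Every slot handles $\tO(\tau)$ messages, and every node is the helper or relay of $O(\log n)$ slots.
\end{proof}

\subsection{A Skeleton with Hop Counts}

A \emph{link} is an ordered pair $(u,m)$ of distinct nodes at most $\tau$ hops apart, with $u\in S\cup M$ and $m\in M$. We say that it \emph{enters} $m$. Its \emph{profile} is the set of pairs $(i,d_i(u,m))$ with $1\le i\le\tau$ and $d_i(u,m)<\infty$. After $\tau$ rounds of flooding, $m$ knows the profiles of all links that enter it.

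A \emph{route} from $s\in S$ to $m\in M$ is a nonempty sequence of consecutive links from $s$ to $m$, together with one pair from the profile of each link. The sum of these pairs gives the \emph{budget} and the \emph{weight} of the route. Let $\delta_j(s,m)$ be the least weight of a route with budget at most $j$.

\begin{lemma}\label{lem:skeleton}
For all $s\in S$ and $v\in V$,
\begin{equation}\label{eq:final}
d_h(s,v)=\min\Big\{d_\tau(s,v),\ \min_{m\in M\cap B(v,\tau)}\ \min_{0\le i\le\tau}\big(\delta_{h-i}(s,m)+d_i(m,v)\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Every finite term on the right is the weight of an $s$-$v$-walk with at most $h$ edges. For the converse, fix a path $P$ attaining $d_h(s,v)$ for each pair with finite distance, before $M$ is sampled. If $|P|\le\tau$, the first term equals $w(P)$. Otherwise, any $\tau$ consecutive nodes of $P$ include a skeleton node, by Fact~\ref{fact:sample}. Cut $P$ at all its skeleton nodes other than $s$. Every piece has at most $\tau$ edges. Let $m$ be the last cut node, and let $i$ be the number of edges after it. The pieces before $m$ give a route with budget $|P|-i\le h-i$. So the term for $m$ and $i$ is at most $w(P)$.
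\end{proof}

The \emph{rank} of $m\in M$ is $\lfloor\log|B(m,2\tau)|\rfloor$. Let $Z_i$ be the set of skeleton nodes of rank at least $i$.

\begin{lemma}\label{lem:links}
Suppose that every link is described by at most $Q$ tokens, held by the node it enters, and that $(k+n/\tau)Q=\tO(\tau^2)$. In $\tO(\tau)$ rounds, for all $i$, every node of $Z_i$ can learn the descriptions of all links that enter nodes of rank at most $i$.
\end{lemma}

\begin{proof}
Suppose that a link $(u,m)$ enters a node of rank exactly $i$. Then $B(u,\tau)\subseteq B(m,2\tau)$, so $|B(u,\tau)|<2^{i+1}$. By Fact~\ref{fact:sample}, only $\tO(2^i/\tau)$ links leave $u$. The links that enter nodes of rank $i$ are therefore described by $(k+|M|)\cdot\tO(2^i/\tau)\cdot Q=\tO(\tau2^i)$ tokens. Apply Lemma~\ref{lem:spread} with $b=2^i$, for each of the $O(\log n)$ ranks.
\end{proof}

\subsection{Exact Distances}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for $(h,k)$-pairs]
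Let $\tau=\lceil k+\sqrt n\rceil$, and treat all $s_r$ and $t_r$ as sources. We broadcast the pairs, the set $M$ and the ranks. Then we apply Lemma~\ref{lem:links} to the complete profiles, with $Q=\tau$. Among the skeleton nodes of maximum rank, take the one with the smallest identifier. It knows all profiles. Since $d_i(m,t_r)=d_i(t_r,m)$, it can evaluate the second term of \eqref{eq:final} for every pair. It broadcasts these values, and $t_r$ obtains the first term by flooding.
\end{proof}

For $(h,k)$-SSP we set
\[
\tau=\big\lceil k+\sqrt n+(kn)^{2/5}\big\rceil,\qquad X=\lceil kn/\tau^2\rceil .
\]
Then $X\le k$ and $X\le\lceil n/\tau\rceil\le|M|$. Let $i^*$ be the largest $i$ with $|Z_i|\ge X$. We call the nodes of $Z_{i^*+1}$ \emph{high}. There are at most $X-1<kn/\tau^2$ of them. The $X$ nodes of $Z_{i^*}$ with the smallest identifiers are the \emph{workers}. The sources are divided among the workers by a fixed rule, at most $2k/X$ to each.

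\begin{algorithm}[ht]
\caption{\texttt{Exact-Hop-Limited-SSP}}\label{alg:exact}
\begin{algorithmic}[1]
\State broadcast $S$, $M$ and the ranks
\State spread the complete profiles with Lemma~\ref{lem:links}
\State broadcast the profiles of all links between two high nodes
\State every high node $z$ sends the profile of each link $(s,z)$ with $s\in S$ to the worker of $s$
\State the worker of $s$ sends $\delta_{h-i}(s,m)$ to $m$, for all $m\in M$ and $0\le i\le\tau$
\State flood these values for $\tau$ rounds and evaluate \eqref{eq:final}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for $(h,k)$-SSP]
We first check that the worker of $s$ knows the profile of every link that a route from $s$ can use. Line~2 of Algorithm~\ref{alg:exact} provides all links that enter a node which is not high. A link from such a skeleton node to a high node has the same profile as its reverse, so it is known as well. The remaining links come from lines~3 and~4. Hence line~5 can be carried out, and the output is correct by Lemma~\ref{lem:skeleton}.

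It remains to show that each line takes $\tO(\tau)$ rounds. Line~1 involves $\tO(\tau)$ tokens. In line~2 we have $Q=\tau$ and $k+n/\tau\le2\tau$. Line~3 involves at most $(kn/\tau^2)^2\tau\le\tau^2$ tokens, because $\tau^5\ge(kn)^2$.

For lines~4 and~5 we use Lemma~\ref{lem:route}(b). In line~4, a high node sends at most $k\tau\le\tau^2$ messages, and a worker receives at most $(2k/X)\cdot X\tau\le2\tau^2$. In line~5, a worker sends at most $(2k/X)|M|(\tau+1)=\tO(kn/X)=\tO(\tau^2)$ messages, and a skeleton node receives at most $k(\tau+1)=O(\tau^2)$.
\end{proof}

\subsection{Approximate Distances}

Let $R=\lfloor\log n\rfloor$ and $\eta=\eps/(2(R+2))$. We shorten sets of pairs $(\text{budget},\text{weight})$ in the way that is usual for approximate Pareto curves \cite{PY}. To \emph{thin} such a set, discard all pairs with budget above $h$. Group the others by the interval $[(1+\eta)^c,(1+\eta)^{c+1})$ that contains their weight, and keep one pair of least budget from each group.

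For every original pair $(j,x)$ with $j\le h$, a pair $(j',x')$ with $j'\le j$ and $x'\le(1+\eta)x$ survives. Routes with budget at most $h$ have weights between $1$ and $nW$, so our thinned sets have at most $Q=\tO(1/\eps)$ pairs. We choose
\[
\tau=\big\lceil\sqrt{k/\eps}+(n/\eps)^{1/3}\big\rceil,
\]
which gives $(k+n/\tau)Q=\tO(\tau^2)$ and $n\le\tau^3$. Algorithm~\ref{alg:apx} stores at every $m\in M$, for every source $s$, a thinned set $F(s,m)$ of pairs of routes from $s$ to $m$.

\begin{algorithm}[ht]
\caption{\texttt{Approximate-Hop-Limited-SSP}}\label{alg:apx}
\begin{algorithmic}[1]
\State broadcast $S$, $M$ and the ranks, and spread the thinned profiles with Lemma~\ref{lem:links}
\For{every rank $i$ that occurs, in decreasing order}
\State divide the sources evenly among the nodes of $Z_i$, which act as workers
\State every $z\in Z_{i+1}$ sends $F(s,z)$ to the worker of $s$, for all $s\in S$
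\State the worker of $s$ computes $F(s,m)$ and sends it to $m$, for all $m$ of rank $i$
\EndFor
\State flood the sets $F(s,m)$ for $\tau$ rounds
\State evaluate \eqref{eq:final} with $\min\{x:(j',x)\in F(s,m),\ j'\le j\}$ in place of $\delta_j(s,m)$
\end{algorithmic}
\end{algorithm}

In line~5, the worker starts either at $s$ with the pair $(0,0)$, or at some $z\in Z_{i+1}$ with a pair from $F(s,z)$. It considers all ways to continue to $m$, within budget $h$, along links that enter nodes of rank at most $i$. For each link it adds a pair from the thinned profile. It knows these profiles by Lemma~\ref{lem:links}. Thinning the resulting set of sums gives $F(s,m)$.

\begin{lemma}\label{lem:front}
Let $m$ have rank $i$. For every route from $s$ to $m$ with budget $j\le h$ and weight $x$, the set $F(s,m)$ contains a pair $(j',x')$ with $j'\le j$ and $x'\le(1+\eta)^{R-i+2}x$.
\end{lemma}

\begin{proof}
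We use downward induction on $i$. If some link of the route enters a node of rank above $i$, split the route after the last such link. By induction, the part up to this node $z$ can be replaced by a pair from $F(s,z)$. This does not increase its budget, and it increases its weight by a factor of at most $(1+\eta)^{R-i+1}$. If there is no such link, the first part is empty and has the pair $(0,0)$.

All remaining links enter nodes of rank at most $i$. We replace each of their pairs by a pair from the thinned profile, with no larger budget and at most $1+\eta$ times the weight. The sum is considered in line~5. Its budget is at most $j$, and its weight is at most $(1+\eta)^{R-i+1}x$. The final thinning costs one more factor of $1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Every pair in $F(s,m)$ belongs to an actual route, so no output is smaller than $d_h(s,v)$. By Lemmas~\ref{lem:skeleton} and~\ref{lem:front}, no output exceeds $d_h(s,v)$ by a factor of more than $(1+\eta)^{R+2}\le e^{\eps/2}\le1+\eps$.

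Line~1 takes $\tO(\tau)$ rounds by the choice of $\tau$. In the iteration for rank $i$, a worker sends and receives at most $\lceil k/|Z_i|\rceil\,|Z_i|\,Q\le(k+|M|)Q=\tO(\tau^2)$ messages. Each skeleton node sends or receives at most $kQ$ further messages for its own sets. By Lemma~\ref{lem:route}(b), each of the $O(\log n)$ iterations takes $\tO(\tau)$ rounds.
\end{proof}

\subsection{Exact Distances for Small Hop Limits}

As in \cite{AHKSS}, we cover long stretches of locally known trees with global messages and cross their branchings on local edges. We organize this by heavy paths \cite{ST}.

We need the aggregation algorithm of \cite[Theorem~2.3]{AGG}. Suppose that there are groups of nodes, each with a target and an identifier known to its members, and that each member holds an $O(\log n)$-bit value for the group. If every node is a member of at most $A$ groups and the target of at most $A$ groups, for a known $A$, then all targets can learn the minima of their groups in $O(A+\log n)$ rounds w.h.p., using global edges only.

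\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $L=\lceil(kh^2)^{1/3}\rceil$. If $L\ge h$, we flood. Otherwise $k\le L$, and we set $\tau=\lceil\sqrt{kL}\rceil\le L$. We broadcast $S$ and assign helpers by Lemma~\ref{lem:route}(a). Then we flood the graph, the skeleton and the assignment for $6L$ rounds.

A \emph{state} is a pair $y=(m,t)$ with $m\in M$ and $1\le t\le h$. It is kept by $m$. For a source $s$, let $f_s(y)$ be the least weight of a route from $s$ to $m$ with budget exactly $t$. By Lemma~\ref{lem:skeleton}, it suffices to compute these values. We do so in blocks of $L$ consecutive budgets, for all sources in parallel.

\emph{One block.} Let $D$ be the acyclic graph on the states of the block that has an arc of weight $x$ from $(m,t)$ to $(m',t+i)$ for every pair $(i,x)$ in the profile of a link $(m,m')$. Let $g_s(y)$ be the least weight among the routes for $y$ that consist of one link, or whose last link leaves a state of an earlier block. These values are obtained in $\tau$ local rounds, and
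\[
f_s(y)=\min_u\big(g_s(u)+d_D(u,y)\big),
\]
where $u$ ranges over the states of the block and $d_D$ is the distance in $D$.

For each state $u=(m,t)$, let $T_u$ be a shortest-path tree from $u$ in $D$, chosen by a fixed rule. It depends only on $B(m,L)$, so every node that keeps a state of $T_u$ can compute it. In $T_u$, mark the arc from each inner state to one child with a largest subtree as \emph{heavy}. Since $T_u$ has at most $n^2$ states, a path from the root contains at most $2\log n$ other arcs.

For each source, a state $y$ holds a label $(x,u)$, initially $(g_s(y),y)$. It always keeps the lexicographically smallest label it has seen. We repeat the following two steps $\lceil2\log n\rceil+1$ times, ignoring infinite labels.
\begin{enumerate}
\item For $j=0,\dots,\lfloor\log L\rfloor$ in turn, a state with label $(x,u)$ follows $2^j$ heavy arcs of $T_u$, if they exist. It offers $(x+c,u)$ to the state it reaches, where $c$ is the weight of these arcs.
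\item A state with label $(x,u)$ offers $(x+c,u)$ along each of its outgoing arcs in $D$, where $c$ is the weight of the arc.
\end{enumerate}

\emph{Correctness.} Call a label $(x,u)$ \emph{valid} at $y$ if $x$ is $g_s(u)$ plus the weight of some $u$-$y$-path in $D$. All finite labels that occur are valid. In particular, a state with such a label lies in $T_u$, so step~1 is well defined.

Fix $y$ with $f_s(y)<\infty$, and let $(f_s(y),u)$ be its smallest valid label. For every state $z$ on the $u$-$y$-path in $T_u$, the smallest valid label is $(g_s(u)+d_D(u,z),u)$. Indeed, a smaller one would extend along this path to a smaller valid label at $y$. So $z$ keeps this label once it is offered, and $u$ holds it from the start.

Suppose that a state of this path holds its smallest valid label when a repetition begins. Step~1 delivers the smallest valid labels along all heavy arcs that directly follow on the path, because every number below $L$ is a sum of distinct powers $2^j$. Step~2 then crosses the next arc. After all repetitions, $y$ therefore holds $(f_s(y),u)$.

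\emph{Running time.} Step~2 takes $\tau$ local rounds. In step~1, a skeleton node keeps at most $kL\le\tau^2$ labels and makes at most that many offers for each $j$. It assigns its labels and its offers evenly to its $\tau$ slots by a fixed rule. The offers for one label form a group, whose target is the helper responsible for that label. Senders know this helper from the initial flooding. Every node is a member and a target of $\tO(\tau)$ groups. Thus handing the offers to the helpers, aggregating them and returning the minima takes $\tO(\tau)$ rounds.

One block therefore takes $\tO(\tau)$ rounds. The total is $\tO(L+\lceil h/L\rceil\tau)=\tO(L+h\sqrt{k/L})=\tO(L)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGG} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler. Distributed computation in node-capacitated networks. \emph{SPAA}, 2019. arXiv:1805.07294.

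\bibitem{AHKSS} J.~Augustine, K.~Hinnenthal, F.~Kuhn, C.~Scheideler, and P.~Schneider. Shortest paths in a hybrid network model. \emph{SODA}, 2020. We refer to the version arXiv:1909.01597.

\bibitem{CLP} K.~Censor-Hillel, D.~Leitersdorf, and V.~Polosukhin. Distance computations in the hybrid network model via oracle simulations. \emph{STACS}, 2021. arXiv:2010.13831.

\bibitem{CHLS} Y.-J.~Chang, O.~Hecht, D.~Leitersdorf, and P.~Schneider. Universally optimal information dissemination and shortest paths in the HYBRID distributed model. \emph{PODC}, 2024. arXiv:2311.09548.

\bibitem{DHK} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg, and R.~Wattenhofer. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.}, 41(5), 2012.

\bibitem{GO02} R.~Gu\'erin and A.~Orda. Computing shortest paths for any number of hops. \emph{IEEE/ACM Trans. Netw.}, 10(5), 2002.

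\bibitem{KS92} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 5(4), 1992.

\bibitem{KP} T.~Kociumaka and A.~Polak. Bellman--Ford is optimal for shortest hop-bounded paths. \emph{ESA}, 2023. arXiv:2211.07325.

\bibitem{KS20} F.~Kuhn and P.~Schneider. Computing shortest paths and diameter in the hybrid network model. \emph{PODC}, 2020. arXiv:2006.08408.

\bibitem{LP} C.~Lenzen and B.~Patt-Shamir. Fast partial distance estimation and applications. \emph{PODC}, 2015. arXiv:1412.7922.

\bibitem{Lub} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{Nan} D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. \emph{STOC}, 2014. arXiv:1403.5171.

\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. \emph{FOCS}, 2000.

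\bibitem{Raz} A.~A.~Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106(2), 1992.

\bibitem{ST} D.~D.~Sleator and R.~E.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.

\bibitem{UY} J.~D.~Ullman and M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.}, 20(1), 1991.

\end{thebibliography}
\end{document}
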